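# Optimality of Forward Basis Selection for Sparse Approximation over a Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

Forward greedy selection over a general dictionary has error $O(1/K)$ after $K$ steps, even when the target is an exact combination of a few atoms. We show that efficient algorithms cannot improve this guarantee, in its rate or in its constant. Suppose that a unit vector is the average of $S$ orthogonal atoms in a dictionary of $N$ atoms of equal norm. Forward basis selection (FBS) reaches squared error $S/(S+K)$ with $K$ atoms, and a search through $N^S$ supports reaches zero. Under the randomized Exponential Time Hypothesis, reaching $(1-\delta)S/(S+K)$ for a fixed $\delta>0$ already takes time $N^{S/\mathrm{polylog}\,S}$. This holds even if the algorithm chooses $K$, which may be as large as any computable function of $S$. If parameterized clique is intractable, no efficient algorithm has rate $o(1/K)$. The proof turns a constraint satisfaction problem into a matrix that has $S$ columns summing to zero when the problem is satisfiable, and is a lossless expander when its value is small. We extend the results to non-negative, convex and $\ell_p$ sparse approximation.

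## 1 Introduction

Given a dictionary $V$ in a Euclidean space and a convex function $f$, sparse approximation is the problem

$$\min_x f(x),\quad \text{s.t. } x\in\mathcal L_K(V), \tag{1}$$

where $\mathcal L_K(V)$ is the set of linear combinations of at most $K$ atoms of $V$. Sparse regression, boosting and low-rank learning all have this form.

Yuan & Yan (2012) analyzed a fully corrective greedy method for (1), called forward basis selection (FBS). For a smooth objective and a symmetric dictionary of radius $A$, it comes within $\epsilon$ of any $S$-sparse competitor $\bar x$ using $O(A^2C_S(\bar x)^2/\epsilon)$ atoms. Here $C_S(\bar x)$ is the least $\ell_1$-norm of an $S$-term representation of $\bar x$. When the objective is well conditioned as a function of the coefficients, $1/\epsilon$ improves to $\ln(1/\epsilon)$.

The general bound makes no use of the fact that $\bar x$ is sparse. A dense competitor with the same $\ell_1$-norm gives the same bound. The usual examples showing that $1/\epsilon$ is necessary have dense targets, for which no good sparse solution exists. They leave open the question behind the analysis: *when a very sparse solution exists, can an efficient algorithm exploit it to obtain a better trade-off between sparsity and accuracy?*

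We answer this question negatively, already for $f(x)=\frac12\|x-y\|^2$. Let all atoms have the same norm, and let the unit vector $y$ be the average of $S$ orthogonal atoms. FBS then has squared error at most $S/(S+K)$. Our results are as follows.

- **The whole curve $S/(S+K)$ is optimal.** Under the randomized Exponential Time Hypothesis (ETH), improving it by a factor $1-\delta$ requires time $N^{S/\mathrm{polylog}\,S}$, where $N=|V|$. Up to logarithmic factors in the exponent, this is the cost of solving the problem exactly. The algorithm may use any $K\le g(S)N^{1/S^5}$, for any computable $g$.
- **The rate $1/K$ is optimal under a weaker assumption.** If clique has no randomized fixed-parameter algorithm, then no efficient method has error $c(S)\cdot o(1/K)$. In particular, none converges geometrically.
- **The non-negative and convex variants of FBS are optimal too**, including their constants.

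The main difficulty is that $K$ may be arbitrarily large compared with $S$. Standard reductions decode a solution from short lists of labels, and their soundness deteriorates as the lists grow. Ours has a soundness bound that is independent of $K$ throughout the stated range. It also handles signed weights of unlimited size.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $\log=\log_2$, and $\|\cdot\|$ for the Euclidean norm. The linear, non-negative and convex hulls of $U\subseteq V$ are $\mathcal L(U)$, $\mathcal L^+(U)$ and $\mathcal L^\triangle(U)$. For a set $T$ of columns of a matrix, $\Gamma(T)$ is the set of rows in which some column of $T$ is nonzero.

A *2-CSP* $\Psi$ has $M\ge2$ constraints, each on two distinct variables taking values in an alphabet $\Sigma$. Every variable occurs in some constraint. Its value $\mathrm{val}(\Psi)$ is the largest fraction of constraints satisfied by one assignment. *Randomized ETH* states that, for some $c>0$, no bounded-error algorithm solves $n$-variable 3-SAT in time $O(2^{cn})$. The letter $g$ always denotes a computable function with values at least $1$.

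### 1.2 Forward Basis Selection

Algorithm 1 recalls FBS for the squared loss. Its non-negative and convex variants use $\mathcal L^+$ and $\mathcal L^\triangle$ in place of $\mathcal L$.

> **Algorithm 1:** FBS (Yuan & Yan, 2012).
> Set $x^{(0)}=0$ and $U^{(0)}=\emptyset$. For $k=1,\dots,K$:
> 1. Choose $u^{(k)}\in\arg\max_{u\in V}\langle y-x^{(k-1)},u\rangle$ and set $U^{(k)}=U^{(k-1)}\cup\{u^{(k)}\}$.
> 2. Let $x^{(k)}$ be the point of $\mathcal L(U^{(k)})$ nearest to $y$.

The following estimate is classical (DeVore & Temlyakov, 1996; Shalev-Shwartz et al., 2010). Since its constants matter here, Appendix A.1 includes the proof.

**Proposition 1.** *Let $V$ be finite and $0\neq y\in\mathcal L^\triangle(V)$. Suppose $\|u\|\le A$ and $\|u-y\|\le D$ for all $u\in V$. Then FBS and its non-negative variant satisfy*
$$\|x^{(K)}-y\|^2\le\left(\|y\|^{-2}+K/A^2\right)^{-1}.$$
*The convex variant satisfies $\|x^{(K)}-y\|^2\le D^2/K$.*

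Section 2 states the matching lower bounds and describes the reduction. Sections 3 and 4 give extensions and applications, Section 5 discusses earlier work, and Section 6 concludes.

## 2 Optimality of Forward Basis Selection

### 2.1 Main Results

The lower bounds hold on a narrow class of inputs.

**Definition 1** (Planted Instance). *A planted instance consists of an integer $S\ge2$, the first canonical basis vector $y\in\mathbb R^d$, and a dictionary $V\subseteq\{0,\pm1\}^d$ of $N$ atoms. Every atom has first entry $1$ and exactly $S$ nonzero entries. It is promised that $y$ is the average of $S$ pairwise orthogonal atoms.*

On such an instance $\|y\|=1$, $A^2=S$, $D^2=S-1$ and $C_S(y)\le1$. Proposition 1 gives

$$\|x^{(K)}-y\|^2\le \frac{S}{S+K}. \tag{2}$$

**Definition 2** (Ratio to FBS). *A randomized algorithm has ratio $\lambda(S)$ with budget $g$ if, on every planted instance and with probability at least $2/3$, it returns a set $U$ of $K\le g(S)N^{1/S^5}$ atoms such that*
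$$\min_{x\in\mathcal L(U)}\|x-y\|^2\le\lambda(S)\,\frac{S}{S+K}.$$

The algorithm sees the entire dictionary and chooses $K$ itself. FBS has ratio $1$. Exhaustive search has ratio $0$ with $K=S$.

**Theorem 1.** *Assume randomized ETH. For every $\delta\in(0,1)$ there is a constant $C$ such that, for every $g$, no algorithm with running time*
$$g(S)\,(Nd)^{O(S/(\log S)^C)} \tag{3}$$
*has ratio $1-\delta$ with budget $g$.*

**Theorem 2.** *Assume that $k$-clique has no randomized algorithm with running time $g(k)n^{O(1)}$ for any $g$. Let $\varphi$ be any computable, nondecreasing, unbounded function with positive integer values. Then, for every $g$, no algorithm with running time $g(S)(Nd)^{O(1)}$ has ratio $1/\varphi(S)$ with budget $g$.*

Both theorems are proved in Appendix A.7. Theorem 1 uses one external result.

**Fact 1** (Bafna, Karthik & Minzer, 2025). *Assume randomized ETH. For every $\sigma>0$ there is $C_0$ such that, for every $g$, no randomized algorithm distinguishes $\mathrm{val}(\Psi)=1$ from $\mathrm{val}(\Psi)\le\sigma$ in time $g(M)|\Sigma|^{O(M/(\log M)^{C_0})}$.*

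Their theorem is stated under ETH, for instances with $k$ variables and $O(k)$ constraints. It is proved by a reduction, so it carries over to randomized algorithms under randomized ETH. With exponent $O(1)$, Fact 1 already follows from Guruswami, Lin, Ren, Sun & Wu (2024) and parallel repetition. That weaker form gives Theorem 1 for running times $g(S)(Nd)^{O(1)}$.

### 2.2 Reduction to Lossless Expansion

The lower bounds rest on the following unconditional statement.

**Theorem 3.** *Let $\Psi$ be a 2-CSP and let $\delta\in(0,1)$ be rational. Put*
$$\gamma=(\delta/4)^8,\qquad R=\lceil45/\gamma\rceil\,\lceil\log S\rceil^2,$$
*where $S$ is any positive multiple of $M$ satisfying $S\ge6RM$. Let $b\ge6\log|\Sigma|$ be a positive multiple of $S^{3R}$, and put $K_0=2^{b/(4S^4)}$.*

*In randomized time $2^{O(b)}$ one can construct a $\{0,\pm1\}$-matrix $B$, with fewer than $2^{6b}$ rows and columns and exactly $S-1$ nonzero entries per column, such that:*

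*(a) If $\mathrm{val}(\Psi)=1$, there is a set $T$ of $S$ columns that sum to zero, have pairwise inner products $-1$, and satisfy $|\Gamma(T)|=\binom S2$.*

*(b) With probability at least $0.99$, every set $T$ of at most $K_0$ columns satisfies*
$$|\Gamma(T)|\ge\left(1-\frac{\sqrt{\mathrm{val}(\Psi)}+\delta}{2}\right)(S-1)|T|. \tag{4}$$

The proof is in Appendix A.6. The point of the theorem is that $S$ does not depend on $K_0$: increasing $b$ enlarges $K_0$ and leaves $S$ unchanged.

Each column $B_a$ gives an atom $v_a=(1,B_a)$, and the target is $y=(1,0,\dots,0)$. In case (a) this is a planted instance. The next lemma converts (4) into an error bound.

**Lemma 1.** *Let $\tau\in(0,1]$, and suppose $|\Gamma(T)|\ge\frac{1+\tau}2(S-1)|T|$ whenever $|T|\le K_0$. Let $1\le K\le K_0$, let $x=\sum_a\alpha_av_a$ have at most $K$ nonzero weights, and put $\mu=\sum_a\alpha_a$. Then, for $p\ge1$,*
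$$\|x-y\|_p^p\ge|1-\mu|^p+\tau^p(S-1)K^{1-p}|\mu|^p. \tag{5}$$
*In particular,*
$$\|x-y\|^2\ge\tau^2\left(1-\frac1S\right)\frac S{S+K}. \tag{6}$$

See Appendix A.2 for the proof.

### 2.3 The Construction

Let $\Psi$ have $k\le2M$ variables, and put
$$n=kb,\qquad h=b/S,\qquad\eta=S^{-4}.$$
The hypotheses of Theorem 3 imply
$$S\ge270/\gamma,\qquad 3Rn/S\le b,\qquad n\le Sb/3. \tag{7}$$

**Positions.** Encode $\Sigma$ by strings in $\{0,1\}^b$ with pairwise Hamming distance at least $b/4$. A greedy choice succeeds, because a ball of radius $b/4$ has at most $2^{0.82b}$ points and $|\Sigma|\le2^{b/6}$. An assignment to $\Psi$ becomes a binary string on the *positions* $P=[k]\times[b]$, with one block for each variable.

Call the triples in $\mathcal C=[S]^3$ *colors*. Give each position $p$ a word $\omega(p)\in\mathcal C^R$, using every word equally often.

**Classes.** Assign a constraint to each *class* $i\in[S]$, using every constraint exactly $S/M$ times. Let $P_i$ consist of the two blocks of that constraint and all positions $p$ for which $i$ occurs in some triple of $\omega(p)$. By (7),
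$$|P_i|\le2b+3Rn/S\le3b.$$
For a color $c=(j_1,j_2,j_3)$ put $P_c=P_{j_1}\cap P_{j_2}\cap P_{j_3}$. We use two properties.

- **(P1)** If $c$ is a letter of $\omega(p)$, then $p\in P_c$.
- **(P2)** If $J\subseteq[S]$ and $|J|\ge\gamma S$, then $\bigcup_{j\in J}P_j$ misses at most $(1-\gamma)^{3R}n\le\eta n$ positions.

Let $X_i\subseteq\{0,1\}^{P_i}$ be the set of strings whose two designated blocks encode a pair of values satisfying the constraint of class $i$. The other bits are unrestricted.

**Hashes.** Choose $\chi_i:X_i\to[2^h]$ so that distinct strings at distance at most $\eta n$ receive different values. This can also be done greedily. The binary entropy satisfies $H(z)\le2\sqrt z$, so a ball of radius $\eta n$ has at most
$$2^{3bH(\eta n/(3b))}\le2^{2bS^{-3/2}}\le2^h$$
points. Choose also a uniformly random function $\psi_i:X_i\to[2^h]$. This is the only random step. The *hash* of $a\in X_i$ is $(\chi_i(a),\psi_i(a))$.

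**The matrix.** A *layer* is a list $z=(z_1,\dots,z_S)$ of hash values. There are $2^{2hS}=2^{2b}$ layers.

- The columns are the triples $(z,i,a)$ such that $a\in X_i$ has hash $z_i$.
- The rows are the triples $(z,\{i,j\},w)$ with $i\neq j$ and $w\in\{0,1\}^{P_i\cap P_j}$.
- For each $j\ne i$, column $(z,i,a)$ has entry $\mathrm{sign}(j-i)$ in row $(z,\{i,j\},a|_{P_i\cap P_j})$. Its other entries are zero.

Within a layer we identify a column with its string, remembering its class.

### 2.4 Analysis of the Construction

Expansion can fail because columns of the same class share rows, or because columns of different classes do. The hashes control the first kind of sharing. The second kind yields a good assignment to $\Psi$.

Consider a finite set $U$ with an equivalence relation $\sim_c$ for each color. A *$c$-partner* of $a$ is an element $a'\ne a$ with $a'\sim_c a$. For a word $\omega\in\mathcal C^R$, join two elements of $U$ if they are $c$-partners for some letter $c$ of $\omega$. Let $q_U(\omega)$ be the number of connected components of this graph.

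**Lemma 2.** *Suppose every element of a nonempty finite set $U_0$ has partners in more than $\gamma S^3$ colors. Then there is $U\subseteq U_0$ of size $u\ge2$ such that, for a uniformly random word $\omega$:*

*(a) if $u\le2S^3$, then $\Pr[q_U(\omega)>1]\le\eta$;*

*(b) if $u>2S^3$, then $\mathbb E\,q_U(\omega)\le2u/S^3$.*

For $a,a'\in X_i$, define $a\sim_c a'$ to mean that they agree on $P_i\cap P_c$. In case (a) the strings of $U$ are nearly equal, so $\chi_i$ separates them. In case (b) the set $U$ has a short description, so $\psi_i$ is unlikely to be constant on it. This gives the next lemma.

**Lemma 3.** *With probability at least $0.99$, the following holds for every $i$. Any set of at most $K_0$ strings of $X_i$ with a common hash can be ordered so that each string has a later $c$-partner for at most $\gamma S^3$ colors $c$.*

Colors are triples because a walk of length four has three interior vertices. Lemma 3 implies that few such walks through agreeing strings can join two different strings of one class. A dense agreement graph must therefore contain many four-cycles, from which we can decode an assignment.

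**Lemma 4.** *Let $T$ be a set of $t\ge1$ columns in one layer, with the members of each class ordered as in Lemma 3. Let $G$ be a graph on $T$ in which each vertex has at most one neighbor in each class, and adjacent strings agree on all common positions. If $G$ has average degree $\kappa S$, then*
$$\kappa^4\le\mathrm{val}(\Psi)^2+9\sqrt\gamma.$$

The bound does not involve $t$. Lemmas 2–4 are proved in Appendices A.3–A.5.

## 3 Extensions

The same instances give tight bounds for other versions of problem (1). Appendix A.8 proves the two theorems of this section.

### 3.1 Non-Negative and Convex Sparse Approximation

The planted representation has non-negative weights, and the non-negative variant of FBS satisfies (2). Theorem 1 therefore shows that this variant is optimal, even against algorithms that use signed weights.

For the convex variant, Proposition 1 gives squared error $(S-1)/K$. This bound is also sharp.

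**Theorem 4.** *Assume randomized ETH, and let $\delta\in(0,1)$. There is $C$ such that, for every $g$, no algorithm with running time (3) can do the following on every planted instance with probability at least $2/3$: return a convex combination $x$ of $K\le g(S)N^{1/S^5}$ atoms with*
$$\|x-y\|^2\le(1-\delta)(S-1)/K.$$

### 3.2 Approximation in the $\ell_p$-norm

Fix a rational $p\in(1,2]$. The atoms of a planted instance have $\ell_p$-norm $S^{1/p}$. Greedy approximation in $\ell_p$ thus achieves error $O(S^{1/p}K^{1/p-1})$ (Donahue et al., 1997), and the zero vector achieves error $1$. The better of these two bounds is optimal up to a constant.

**Theorem 5.** *Assume randomized ETH. There is $C$ such that, for every $g$, no algorithm with running time (3) can do the following on every planted instance with probability at least $2/3$: return a linear combination $x$ of $K$ atoms, where $1\le K\le g(S)N^{1/S^5}$, with*
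$$\|x-y\|_p\le\tfrac18\min\{1,\;S^{1/p}K^{1/p-1}\}.$$

## 4 Applications

### 4.1 Fast Rates over Finite Dictionaries

For $f(x)=\frac12\|x-y\|^2$, the restricted strong convexity and smoothness constants of $f$ equal $1$ over every dictionary and at every sparsity level. Even so, no efficient method has a fast rate towards sparse competitors.

**Corollary 1.** *Make the assumption of Theorem 2. Let $c(S)$ and $r(K)$ be computable functions with positive rational values and $Kr(K)\to0$. No algorithm with running time $g(S,K)(Nd)^{O(1)}$ can, given a planted instance and $K$, find at most $K$ atoms with squared error at most $c(S)r(K)$.*

To see this, run such an algorithm with the least $K=K(S)$ for which $c(S)r(K)\le1/(S+K)$. It would have ratio $1/S$, contrary to Theorem 2.

The corollary excludes both $c(S)K^{-1.01}$ and $c(S)/(K\log (K+1))$. The same argument excludes $c(S)e^{-K/c(S)}$. Geometric rates such as those of Shalev-Shwartz et al. (2010) and Yuan & Yan (2012) therefore need an assumption on the dictionary, whatever algorithm is used.

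### 4.2 Sparse Regression over the $\ell_1$-norm Ball

Let $\Phi$ be the matrix whose columns are the atoms, and consider
$$\min_\alpha\|\Phi\alpha-y\|^2,\quad\text{s.t. }\|\alpha\|_1\le1.$$
On a planted instance this convex problem has an $S$-sparse solution of value zero. Let $\epsilon=\epsilon(S)>0$ be any computable rational accuracy. The convex variant of FBS reaches $\epsilon$ with $\lceil(S-1)/\epsilon\rceil$ features.

By Theorem 1, no algorithm with running time (3) reaches $\epsilon$ with at most $(1-\delta)S/\epsilon-S$ features, even if it may violate the $\ell_1$ constraint. The leading term $S/\epsilon$ is thus exact. This covers, for example, polynomial-time local search and every efficient rounding of a convex relaxation.

### 4.3 Certifying Lossless Expanders

Lossless expanders serve as measurement matrices in sparse recovery (Berinde et al., 2008), and one would like to certify that a given graph is one. Consider bipartite graphs with $N$ left vertices, all of degree $S-1$. Theorem 3 and Fact 1, with the parameters of Appendix A.7, show that under randomized ETH time (3) does not suffice to distinguish these two cases:

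- some $S$ left vertices have only $S(S-1)/2$ neighbors;
- every set $T$ of at most $g(S)N^{1/S^5}$ left vertices has at least $(1-\delta)(S-1)|T|$ neighbors.

## 5 Related Work

The $1/K$ rate is known to be tight for dense targets (Shalev-Shwartz et al., 2010; Mirrokni et al., 2017). Those results concern the existence of sparse solutions. In our instances an exact sparse solution exists, and the obstacle is computational. Faster greedy rates under restricted isometry (Zhang, 2011) use assumptions that planted instances need not satisfy.

Natarajan (1995) proved that sparse approximation is NP-hard, and Çivril (2011) gave a constant gap when the output has the optimal sparsity. The closest earlier result is that of Foster, Karloff & Thaler (2015). Under the promise of an exact sparse solution, they prove hardness for algorithms that may both increase the sparsity by a factor $2^{\log^{1-\delta}N}$ and leave a nonzero residual. They do not determine the relative error attainable at a given sparsity.

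Other lower bounds address different aspects of the problem. Bhaskara et al. (2015) bound the trade-off for non-negative systems under a planted set cover conjecture. Gupte & Vaikuntanathan (2021) prove running time lower bounds for sparse regression. Lin, Mirrokni & Woodruff (2026) study the dependence of sparsity on the restricted condition number. To our knowledge, no earlier work shows that the greedy error curve is computationally optimal for exactly sparse targets, or excludes $o(1/K)$ rates when $K$ is an arbitrary function of $S$.

In parameterized complexity, constant gaps for sparse solutions over finite fields were proved by Bhattacharyya et al. (2021), with running time bounds by Manurangsi (2020) and Li, Lin & Liu (2024). Guruswami, Ren & Sandeep (2024) prove hardness for assignments of constant-size lists. Theorem 3 gives robust soundness for lists whose size is not bounded by any function of the parameter.

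Several ingredients of our proof have known sources.

- Overlapping partial assignments and agreement decoding follow Dinur & Manurangsi (2018) and Manurangsi (2020).
- Bounding collisions among codewords is related to the collision number of Karthik & Navon (2021) and Li, Lin & Liu (2024).
- The component-merging step in Lemma 2 is a standard sprinkling argument; see Ghaffari & Kuhn (2013).
- The averaging in Lemma 4 is a form of dependent random choice (Fox & Sudakov, 2011).
- The passage from expansion to an $\ell_1$ inequality in Lemma 1 is due to Berinde et al. (2008).

What we add is the combination of the two hashes with the colored positions. It makes the collision bound, and hence the decoding, independent of the number of selected atoms.

## 6 Conclusion

Over a general dictionary, an exactly sparse solution gives an efficient algorithm no worst-case advantage over FBS. Under randomized ETH, the linear, non-negative and convex variants all attain the best possible error curves, and a constant-factor improvement requires nearly exhaustive search.

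Two limitations remain. The reduction is randomized, and the permitted number of atoms is $g(S)N^{1/S^5}$. Some upper limit on $K$ is necessary, since all $N$ atoms give zero error. We do not know whether $1/S^5$ can be replaced by an absolute constant.

## Appendix

## A Technical Proofs

### A.1 The Proof of Proposition 1

Write $x=x^{(k)}$, $r=y-x$, $e_k=\|r\|^2$ and $u=u^{(k+1)}$. Since $y\in\mathcal L^\triangle(V)$, we have $\langle r,u\rangle\ge\langle r,y\rangle$. We may assume that the errors under consideration are positive.

In the linear and non-negative variants, $x$ is optimal over a cone. Hence $\langle r,x\rangle=0$ and $\langle r,u\rangle\ge e_k$. The feasible point $x+(e_k/A^2)u$ gives $e_{k+1}\le e_k-e_k^2/A^2$. Thus $1/e_{k+1}\ge1/e_k+1/A^2$, and $e_0=\|y\|^2$.

In the convex variant, $e_1\le D^2$ and $\langle x-y,u-y\rangle\le0$. For $k\ge1$,
$$e_{k+1}\le\min_{s\in[0,1]}\{(1-s)^2e_k+s^2D^2\}=(1/e_k+1/D^2)^{-1}.$$
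Both claims follow by induction. □

### A.2 The Proof of Lemma 1

Order the support so that $|\alpha_1|\ge|\alpha_2|\ge\cdots$. Let $r_i$ be the number of rows met by the $i$-th column and by no earlier one. In each row, the absolute value of the sum is at least that of its first term minus those of the other terms. Hence
$$\|B\alpha\|_1\ge\sum_i\bigl(2r_i-(S-1)\bigr)|\alpha_i|.$$
By expansion, $\sum_{i\le u}(2r_i-(S-1))\ge\tau(S-1)u$ for each initial segment of the support. Summation by parts gives
$$\|B\alpha\|_1\ge\tau(S-1)\|\alpha\|_1\ge\tau(S-1)|\mu|.$$

The vector $B\alpha$ has at most $K(S-1)$ nonzero entries. Hölder's inequality yields $\|B\alpha\|_p^p\ge\tau^p(S-1)K^{1-p}|\mu|^p$. Since $x-y=(\mu-1,B\alpha)$, this proves (5).

For $p=2$, the minimum over $\mu$ of the right side of (5) is
$$\frac{\tau^2(S-1)}{K+\tau^2(S-1)}\ge\frac{\tau^2(S-1)}{K+S},$$
which proves (6). □

### A.3 The Proof of Lemma 2

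Put $m=S^3$ and $\beta=\gamma/(1+\log m)$. Call $Y\subseteq U$ *small in $U$* if $1\le|Y|\le\min\{m,|U|/2\}$. Let $\partial_UY$ be the set of colors in which some element of $Y$ has a partner in $U\setminus Y$.

*Step 1: pruning.* Start with $U=U_0$. While some small $Y$ has $|\partial_UY|<\beta S^3$, replace $U$ by $Y$. The first replacement leaves at most $m$ elements, and each later one at least halves the size. There are therefore at most $1+\log m$ replacements.

At a replacement, a surviving element can lose all its $c$-partners only if $c\in\partial_UY$. Over the whole process it loses at most $(1+\log m)\beta S^3=\gamma S^3$ colors, so it still has a partner. The final set $U$ thus has size $u\ge2$, and
$$|\partial_UY|\ge\beta S^3\quad\text{for every }Y\text{ small in }U.$$

*Step 2: merging.* Reveal the $R$ independent letters of $\omega$ one at a time. Let $Z_s$ be the number of small components after $s$ letters. Given the past, each small component merges with another component at the next step with probability at least $\beta$.

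A newly formed small component is a union of at least two old small components. So if $\ell$ small components take part in merges, then $Z_{s+1}\le Z_s-\ell/2$. It follows that
$$\mathbb EZ_R\le u(1-\beta/2)^R\le uS^{-8}.$$
The last inequality uses $\beta R/2\ge45(\log S)^2/(8\log S)\ge8\ln S$.

*Step 3: the two cases.* If $u\le2m$, a disconnected graph on $U$ has a small component. Hence $\Pr[q_U>1]\le2S^3S^{-8}\le\eta$.

If $u>2m$, each component that is not small has more than $m$ elements. Hence $\mathbb Eq_U\le u/m+uS^{-8}\le2u/S^3$. □

### A.4 The Proof of Lemma 3

Let $U\subseteq X_i$ and $p\in P_i$. By (P1),

$$\text{strings in one component for the word }\omega(p)\text{ have the same bit at }p. \tag{A.1}$$

Call $U\subseteq X_i$ *compressible* if its size $u$ satisfies $4\le u\le K_0$ and
$$\sum_{p\in P}q_U(\omega(p))\le hu/4.$$
This notion does not depend on $\psi_i$.

To specify a compressible set of size $u$, number its elements and first record the $S^3$ equivalence relations on $[u]$. There are at most $u^{uS^3}\le2^{hu/4}$ choices, because $\log u\le h/(4S^3)$. These relations determine the components for every word. By (A.1), it remains to record one bit per component for each $p\in P_i$, which takes at most $hu/4$ bits. Thus $X_i$ has at most $2^{hu/2}$ compressible subsets of size $u$.

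The function $\psi_i$ is constant on a given such set with probability $2^{-h(u-1)}\le2^{-3hu/4}$. The probability that this happens for some $i$ and some compressible set is at most
$$S\sum_{u\ge4}2^{-hu/4}\le2S\,2^{-h}\le0.01,$$
since $h\ge S\ge270$. Assume from now on that it does not happen.

Let $U_0\subseteq X_i$ be nonempty, have a common hash, and have at most $K_0$ elements. Suppose every element has partners in $U_0$ in more than $\gamma S^3$ colors. Take $U\subseteq U_0$ from Lemma 2, and recall that $\omega(p)$ is a uniform word when $p$ is uniform in $P$.

- If $u\le2S^3$, then $q_U(\omega(p))=1$ for all but at most $\eta n$ positions. By (A.1), two distinct strings of $U$ are at distance at most $\eta n$. This contradicts the choice of $\chi_i$.
- If $u>2S^3$, then (7) gives $\sum_pq_U(\omega(p))\le2nu/S^3\le2hu/(3S)\le hu/4$. So $U$ is compressible and $\psi_i$ is constant on it, which we have excluded.

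Every such $U_0$ therefore contains an element with partners in at most $\gamma S^3$ colors. Put that element first, remove it, and repeat. □

### A.5 The Proof of Lemma 4

We have $\kappa\le1$. We may assume $\kappa^4\ge4\sqrt\gamma$, since otherwise the claim is immediate.

Call two strings *close* if they differ in at most $\eta n$ of their common positions. Two vertices with at least $\gamma S$ common neighbors are close. Indeed, those neighbors lie in distinct classes, the two strings agree at every common position held by one of the neighbors, and (P2) applies.

*Step 1: counting walks.* For $o\in T$ and $j\in[S]$, let $W(o,j)$ be the set of neighbors of $o$ that have a neighbor in class $j$. Then
$$\sum_{o,j}|W(o,j)|=\sum_{a\in T}\deg(a)^2\ge t\kappa^2S^2.$$
There are $tS$ pairs $(o,j)$, so the Cauchy–Schwarz inequality gives
$$\sum_{o,j}|W(o,j)|^2\ge\kappa^4tS^3. \tag{A.2}$$

Let $Q(o,j)$ be the number of ordered pairs in $W(o,j)$ that are not close. We claim that
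$$\sum_{o,j}Q(o,j)\le3\gamma tS^3. \tag{A.3}$$
Consider a quadruple $(o,j,a,a')$ counted on the left. Let $e$ and $e'$ be the neighbors of $a$ and $a'$ in class $j$, so that $e,a,o,a',e'$ is a walk in $G$.

- Suppose $e=e'$. There are at most $tS^2$ choices of $(o,a,a')$. Since $a$ and $a'$ are not close, they have fewer than $\gamma S$ common neighbors, which leaves fewer than $\gamma S$ choices of $j$. This case contributes at most $\gamma tS^3$.
- Suppose $e$ precedes $e'$ in the order of class $j$. Let $c$ be the triple of classes of $a,o,a'$. All five strings agree on $P_j\cap P_c$, so $e'$ is a later $c$-partner of $e$. There are at most $\gamma tS^3$ such pairs $(e,c)$. Each determines the quadruple, because a vertex has at most one neighbor in each class.
- The case where $e'$ precedes $e$ is symmetric.

This proves (A.3).

*Step 2: finding a consistent set.* By (A.2) and (A.3), for some pair $(o,j)$ the set $W=W(o,j)$ and the number $Q=Q(o,j)$ satisfy
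$$|W|^2-Q/\sqrt\gamma\ \ge\ (\kappa^4-3\sqrt\gamma)S^2\ \ge\ \sqrt\gamma\,S^2.$$
In particular, $Q\le\sqrt\gamma\,|W|^2$ and $|W|\ge\gamma^{1/4}S$. The members of $W$ lie in distinct classes, since all are neighbors of $o$.

Let $W'$ consist of the members of $W$ that are close to at least $2|W|/3$ members of $W$. The bound on $Q$ gives $|W'|\ge(1-3\sqrt\gamma)|W|$.

Take $a,a'\in W'$. At least $|W|/3\ge\gamma S$ members of $W$ are close to both. By (P2), these strings together hold all but at most $\eta n$ positions. If $a$ and $a'$ differ at a position held by one of these strings, then that string differs there from $a$ or from $a'$. The number of common positions where $a$ and $a'$ differ is therefore at most
$$(2S+1)\eta n\le b/S^2<b/4.$$

*Step 3: decoding.* Suppose the constraints of $a,a'\in W'$ share a variable. Both strings carry a codeword on the block of that variable. The two codewords are at distance less than $b/4$, so they are equal.

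The strings of $W'$ thus define one assignment that satisfies all their constraints. Each constraint belongs to exactly $S/M$ classes, so $\mathrm{val}(\Psi)\ge|W'|/S$. Consequently,
$$\mathrm{val}(\Psi)^2\ge(1-3\sqrt\gamma)^2(\kappa^4-3\sqrt\gamma)\ge\kappa^4-9\sqrt\gamma.\qquad\square$$

### A.6 The Proof of Theorem 3

The numbers of rows and columns are at most $S^22^{5b}<2^{6b}$. Every step of the construction can be done by enumeration in time $2^{O(b)}$.

*Part (a).* Encode a satisfying assignment as $w\in\{0,1\}^P$. Put $a_i=w|_{P_i}\in X_i$, and let $z_i$ be its hash. For $i\neq j$, the columns $(z,i,a_i)$ and $(z,j,a_j)$ share exactly the row $(z,\{i,j\},w|_{P_i\cap P_j})$, where their signs are opposite. These $\binom S2$ rows contain all the nonzero entries of the $S$ columns. This proves (a) for every choice of the $\psi_i$.

*Part (b).* Assume the conclusion of Lemma 3. Different layers use disjoint rows, so it suffices to treat a nonempty set $T$ of $t\le K_0$ columns in one layer. Its members in each class have a common hash. Order them as in Lemma 3.

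Say that a column *owns* a row that it meets if no later column of $T$ in the same class meets that row. Suppose a string $a$ of class $i$ does not own its row indexed by $\{i,j\}$. Then $a$ has a later $c$-partner for all $S^2$ colors $c$ with first entry $j$. Each column therefore owns at least $S-1-\gamma S$ rows.

Only two classes can meet a given row, so each row of $\Gamma(T)$ has one or two owners. Form a graph $G$ on $T$ by joining the two owners whenever there are two. This graph satisfies the hypotheses of Lemma 4. If its average degree is $\kappa S$, then exactly $\kappa St/2$ rows have two owners. Hence
$$|\Gamma(T)|\ge(S-1)t-(2\gamma+\kappa)St/2.$$

Lemma 4 gives $\kappa\le\sqrt{\mathrm{val}(\Psi)}+\sqrt3\,\gamma^{1/8}$. Since $\gamma^{1/8}=\delta/4$ and $\delta S\ge4$,
$$(2\gamma+\kappa)S\le\left(\sqrt{\mathrm{val}(\Psi)}+\delta/2\right)S\le\left(\sqrt{\mathrm{val}(\Psi)}+\delta\right)(S-1).$$
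This proves (4). □

### A.7 The Proofs of Theorems 1 and 2

Suppose an algorithm has ratio $\lambda(S)$ with budget $g$. Given $\Psi$, an accuracy parameter and an admissible $S$, apply Theorem 3. Take $b$ to be the least positive multiple of $S^{3R}$ with
$$b\ge6\log|\Sigma|+8S^4\log g(S).$$
Then $2^b\le g_1(S)|\Sigma|^6$ for a computable $g_1$, because $R\le S$. Since $N<2^{6b}$ and $S\ge48$,
$$g(S)N^{1/S^5}\le2^{b/(8S^4)}\,2^{6b/S^5}\le K_0.$$

Run the algorithm on the atoms $v_a=(1,B_a)$, stopping it at its time bound. Accept if it returns a set of atoms meeting the requirements of Definition 2. This can be checked exactly by linear algebra in polynomial time.

If $\mathrm{val}(\Psi)=1$, the instance is planted by Theorem 3(a), so we accept with probability at least $2/3$. It remains to choose the parameters so that instances of low value are rejected.

*Theorem 1.* By decreasing $\delta$ we may assume it is rational. Use Theorem 3 with accuracy $\delta/8$, and Fact 1 with $\sigma=(\delta/8)^2$. Take the least admissible $S$, so that $S=O_\delta(M\log^2M)$.

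Suppose $\mathrm{val}(\Psi)\le\sigma$. With probability at least $0.99$, Lemma 1 applies with $\tau=1-\delta/4$. Since
$$\tau^2(1-1/S)\ge1-\delta/2-1/S>1-\delta,$$
inequality (6) shows that no output is accepted.

The total running time is $g_2(M)|\Sigma|^{O(M/(\log M)^{C-2})}$ for a computable $g_2$. With $C=C_0+2$, this contradicts Fact 1.

*Theorem 2.* For $k\ge3$, write $k$-clique as a 2-CSP with $k$ variables ranging over the vertices and $M=\binom k2$ adjacency constraints. If there is no clique, then $\sqrt{\mathrm{val}(\Psi)}\le1-1/(2M)$.

Use Theorem 3 with accuracy $1/(4M)$, and take the least admissible $S$ with $\varphi(S)>32M^2$. This is a computable function of $k$. If there is no clique, then with probability at least $0.99$ Lemma 1 applies with $\tau=1/(4M)$, and
$$\tau^2(1-1/S)\ge1/(32M^2)>1/\varphi(S).$$
Again no output is accepted. We have decided $k$-clique in randomized time $g_3(k)|\Sigma|^{O(1)}$ for a computable $g_3$, contrary to the assumption. □

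### A.8 The Proofs of Theorems 4 and 5

We use the reduction for Theorem 1 and change only the error test.

For Theorem 4, a convex combination has $\mu=1$. On an instance of low value, with probability at least $0.99$, inequality (5) gives
$$\|x-y\|^2\ge(1-\delta/4)^2(S-1)/K>(1-\delta)(S-1)/K.$$
Testing the claimed guarantee therefore distinguishes the two cases.

For Theorem 5, take $\delta=1/2$, so that $\tau=7/8$. On an instance of low value, (5) again holds with probability at least $0.99$. If $|\mu|\le1/2$, it gives $\|x-y\|_p\ge1/2$. Otherwise it gives
$$\|x-y\|_p\ge\tfrac\tau2(S-1)^{1/p}K^{1/p-1}\ge\tfrac14S^{1/p}K^{1/p-1}.$$
In both cases the error is at least twice the claimed guarantee. A numerical evaluation of the norm thus distinguishes the two cases, contradicting Fact 1. □
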